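# Symbolic Solving of Parity Games with Small Certificates: A Tight Deterministic Step Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic on-the-fly solvers decide who wins a designated vertex in parity games that are too large to enumerate, so bounds in the number of vertices say little about them. We use instead the *height* of the vertex: the least number of distinct values in a progress measure that proves who wins it. A proof of height $h$ can be checked with $2h$ predecessor computations, however large the game. We consider games with priorities at most $h$, under the promise that the designated vertex has height at most $h$, and count only symbolic accesses to the edge relation. We prove that $h^{\Theta(\log h/\log\log h)}$ such steps are necessary and sufficient for a deterministic solver to name the winner. The lower bound uses no complexity assumption and allows unlimited computation between steps. It persists when reachability closures, attractors and the partial solvers of Laveaux, Wesselink and Willemse cost one step each.

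## 1 Introduction

Many verification problems ask which of two players, $\Diamond$ or $\square$, wins one vertex of a parity game. The games are often enormous. Symbolic tools therefore manipulate whole sets of vertices and access the edges through image computations.

Laveaux, Wesselink and Willemse [15] interleave such an exploration with solving. They characterise the vertices whose winner is settled in an incomplete game. Since a complete solver is expensive to call often, they use cheap partial solvers, each of which recognises dominions of one shape. In their experiments this saves up to several orders of magnitude, but the best partial solver varies with the game, and they leave open how to select it.

One would like to avoid this choice. Is there a single symbolic solver that is fast whenever the winner has a simple proof of winning?

The number $n$ of vertices is the wrong parameter for this question. With $n$ image computations one can read the whole graph, and avoiding this is the purpose of symbolic methods. The number of vertices in a dominion is also unsuitable, since a huge dominion can have a very simple structure. We use the number $h$ of distinct values in a progress measure, which we call its *height*. The winning cycles of [15] have height one, each round of an attractor adds at most one, and a measure of height $h$ can be checked in $2h$ steps.

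Let $Q(h)$ be the least number of symbolic steps in which a deterministic solver names the winner of the designated vertex, in all games in which the priorities and the height of that vertex are at most $h$. Our main result is

$$Q(h)=h^{\Theta(\log h/\log\log h)}.$$

In particular, no deterministic symbolic solver is polynomial in the height. The lower bound (Theorem 2) lets the solver choose arbitrary sets, adaptively, with unlimited time and memory. Reachability closures, which saturation computes, count as single steps. The bound remains valid when attractors, safe sets and all three partial solvers of [15] also count as single steps (Theorem 3).

The upper bound (Theorem 1) is independent of $n$ and works on a partially explored game. It improves on the $h^{O(\log h)}$ steps obtainable from universal trees. It relies on the promised height, does not output a certificate, and does not bound the work between steps.

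*Related Work.* Parity games can be solved in quasi-polynomial time [3,13], also symbolically [5], and recent preprints report polynomial time; see [7] and its references. Jha and Chalasani [11] evaluate black-box fixpoints of nesting depth $d$ with $O(n^2\log(nd+2))$ queries. This excludes superpolynomial query lower bounds in $n$ and $d$, although, as they note, $n$ may be exponential in the description of the system.

Chatterjee et al. [4] prove $\Omega(n)$ symbolic lower bounds for basic graph problems. Such bounds cannot hold under our promise, by Theorem 1. The quasi-polynomial lower bounds of [8,1] concern separating automata and tree-driven evaluators, rather than arbitrary solvers. The superpolynomial query bound of Chen et al. [6] concerns general monotone maps on grids.

We use several known ideas. Interleaving the measures of the two players comes from symmetric algorithms for parity games [14,1]. Our schedules are a form of rectangle decision list [10], and we use the standard short decision list for comparing two numbers. Discarding thin parts of rectangles, as in Lemma 5, follows lifting arguments [9,10].

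*Structure of the paper.* Section 2 defines certificates and symbolic solvers. Section 3 introduces schedules and proves the upper bound. Section 4 proves the lower bound, and Section 5 extends it to partial solvers.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. Logarithms are binary, and vectors are compared lexicographically.

A *parity game* $G=(V,E,p,(V_\Diamond,V_\square))$ is a finite directed graph in which each vertex has an owner and a priority $p(v)\in[d]$, where $d\ge2$. The owner of the current vertex chooses a successor, and loses if there is none. Player $\Diamond$ wins an infinite play iff the least priority occurring infinitely often is even. We write $\alpha$ for a player and $\bar\alpha$ for the opponent. The parity of $\Diamond$ is even and that of $\square$ is odd. An *$\alpha$-dominion* is a set from whose vertices $\alpha$ can win while keeping the play inside it.

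*Certificates.* An *$\alpha$-measure* is a vector $m\in\mathbb Z^d$ that is zero in all coordinates of the parity of $\alpha$. For $\alpha$-measures we write $m\succ_k m'$ if
$$(m_1,\dots,m_k)\ge(m'_1,\dots,m'_k),$$
where the inequality must be strict if $k$ has the parity of $\bar\alpha$.

**Definition 1.** Let $\rho$ map $U\subseteq V$ to $\alpha$-measures. An edge $(v,w)$ with $v\in U$ is *good* if $w\in U$ and $\rho(v)\succ_{p(w)}\rho(w)$. We call $\rho$ an *$\alpha$-certificate* if

- every vertex in $U\cap V_\alpha$ has a good outgoing edge, and
- all edges leaving vertices in $U\cap V_{\bar\alpha}$ are good.

Its *height* is $|\rho(U)|$. The *height of a vertex* is the least height of a certificate whose domain contains it.

These are the progress measures of [12], with the priority read at the target of an edge. By the usual arguments, the domains of $\alpha$-certificates are exactly the $\alpha$-dominions.

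**Lemma 1.** *Suppose $U$ has an $\alpha$-certificate of height $h$, and $\alpha$ can force the play from every vertex of $U'$ into $U$ in one move. Then $U\cup U'$ has an $\alpha$-certificate of height at most $h+1$.*

*Proof.* Give all of $U'\setminus U$ one new measure that exceeds the old ones in coordinate 1 if $\alpha=\Diamond$, and in coordinate 2 if $\alpha=\square$. ∎

*Example 1.* The solitaire and forced winning cycles of [15] contain only priorities of the winner's parity. A constant map is a certificate for them, so they have height one.

*Symbolic solvers.* Let $\mathsf{pre}(X)$ and $\mathsf{post}(X)$ be the sets of predecessors and successors of $X$. Their closures are
$$\mathsf{pre}^*(X,Y)=\mu Z.\,X\cup(Y\cap\mathsf{pre}(Z)),\qquad \mathsf{post}^*(X,Y)=\mu Z.\,X\cup(Y\cap\mathsf{post}(Z)).$$

**Definition 2.** A *symbolic solver* is a deterministic algorithm that is given $V$, the owners, the priorities, a vertex $v_0$ and a bound $h$. It accesses $E$ only through *steps*. A step evaluates one of the four operations above on sets of the solver's choice. All other computation is free. The output is a verdict on who wins $v_0$.

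Two steps compute
$$\mathsf{force}_\alpha(X)=(V_\alpha\cap\mathsf{pre}(X))\cup(V_{\bar\alpha}\setminus\mathsf{pre}(V\setminus X)).$$
A certificate of height $h$ can thus be checked in $2h$ steps. For each value $m$, test whether $\rho^{-1}(m)\subseteq\mathsf{force}_\alpha(\{w\in U\mid m\succ_{p(w)}\rho(w)\})$.

For comparison, dominions with few *vertices* are easy. The proof is the classical argument that bounds query complexity by certificate complexity [2].

**Proposition 1.** *Under the promise that $v_0$ lies in a dominion with at most $\nu$ vertices, $\nu^2$ steps suffice to name its winner.*

*Proof.* Call $U\ni v_0$ a *candidate* if $|U|\le\nu$ and $U$ is a $\Diamond$-dominion in some game consistent with the answers so far. For $\nu$ rounds, pick a candidate, if there is one, and ask for the successors of each of its vertices. Answer $\Diamond$ iff a candidate remains.

A true small $\Diamond$-dominion containing $v_0$ always remains a candidate. Suppose instead that $U'\ni v_0$ is a $\square$-dominion with $|U'|\le\nu$. Every candidate $U$ contains an unqueried vertex of $U'$. Otherwise, taking the hypothetical edges from $U$ and the true edges elsewhere gives a game in which both players win $v_0$. So each round queries a new vertex of $U'$, and no candidate survives $\nu$ rounds. ∎

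## 3 Schedules

Both of our bounds come from an order on pairs of measures.

**Lemma 2.** *Let $a,a'$ be $\Diamond$-measures and $b,b'$ be $\square$-measures. Then $a'+b'<a+b$ iff there is a $k$ with $a\succ_k a'$ and $b\succ_k b'$.*

*Proof.* Given $k$, add the two inequalities between prefixes, one of which is strict. Conversely, let $k$ be the first coordinate where the sums differ. The players use disjoint coordinates. Hence both measures are unchanged before $k$, and the one that uses coordinate $k$ decreases there. ∎

An *$\alpha$-state* is a pair $x=(T,m)$, where $T$ is a finite set of $\alpha$-measures and $m\in T$. It represents the hypothesis that a vertex has value $m$ in a certificate with range $T$. We write $x\succ_k x'$ if $x'=(T,m')$, with the same $T$, and $m\succ_k m'$.

A *pair* consists of one state of each player. The pair $(x',y')$ is *below* $(x,y)$ if $x\succ_k x'$ and $y\succ_k y'$ for some $k$. By Lemma 2, the pairs over two fixed sets $T,T'$ are linearly ordered by their sums.

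**Definition 3.** A *rectangle* is a product of a set of $\Diamond$-states and a set of $\square$-states. A *schedule* is a sequence of rectangles $R_1,\dots,R_L$ such that every pair below a pair of $R_t$ lies in some $R_s$ with $s<t$. A pair is *covered* if it lies in some rectangle.

Call $(T,m)$ an *$h$-state* if $|T|\le h$ and all entries in $T$ lie in $\{0,\dots,h-1\}$. Replacing each entry by its rank within its coordinate preserves every relation $\succ_k$. So certificates of height at most $h$ need only $h$-states.

*Example 2.* For fixed $T,T'$, listing $T\times T'$ in increasing order gives a schedule of length $|T||T'|$. For $d\le h$, embedding all sets of at most $h$ measures in universal trees [13] gives one schedule of length $h^{O(\log h)}$ for all pairs of $h$-states.

**Proposition 2.** *If a schedule of length $L$ covers all pairs of $h$-states, then $2L$ predecessor steps suffice to name the winner of a vertex of height at most $h$.*

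*Proof.* Let $R_t=A_t\times B_t$. For $t=1,\dots,L$ compute $Z_t=\mathsf{force}_\Diamond(X_t)$. Here $w\in X_t$ iff there are $x\in A_t$ and $x'$ with $x\succ_{p(w)}x'$ such that $w\in Z_s$ for every $s<t$ with $x'\in A_s$.

A certificate $\rho$ with range $T$ gives each vertex $v$ in its domain the state $(T,\rho(v))$. We show by induction on $t$ that:

1. if a $\Diamond$-certificate gives $v$ a state $x\in A_t$, then $v\in Z_t$;
2. if a $\square$-certificate gives $v$ a state $y\in B_t$, then $v\notin Z_t$.

For (1), let $(v,w)$ be good. By induction, the state of $w$ witnesses $w\in X_t$. So all good edges from $v$ enter $X_t$, and $v\in Z_t$.

For (2), let $(v,w)$ be good and let $y'$ be the state of $w$. Suppose that $x,x'$ witness $w\in X_t$. Then $(x',y')$ is below $(x,y)\in R_t$, so it lies in some $R_s$ with $s<t$. The witness gives $w\in Z_s$, whereas induction gives $w\notin Z_s$. So no good edge from $v$ enters $X_t$, and $v\notin Z_t$.

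Answer $\Diamond$ iff some $h$-state $x$ of $\Diamond$ satisfies $v_0\in Z_t$ for all $t$ with $x\in A_t$. If $\Diamond$ wins, (1) provides such a state. If $\square$ wins, let $y$ be the $h$-state of $v_0$. Each pair $(x,y)$ is covered, so (2) excludes each $x$. ∎

**Lemma 3.** *For $d\le h$, some schedule of length $h^{O(\log h/\log\log h)}$ covers all pairs of $h$-states.*

*Proof.* Fix an integer $\kappa\ge2$. All measures in this proof have entries in $\{0,\dots,h-1\}$.

An *$(i,j)$-plan* of length $L$ assigns a sequence in $(T\cup\{\bot\})^L$ to each set $T$ of fewer than $\kappa^i$ $\Diamond$-measures. It does the same for each set $T'$ of fewer than $\kappa^j$ $\square$-measures. When the sequences of any $T$ and $T'$ are read in parallel, all elements of $T\times T'$ must occur, with their first occurrences in increasing order. A plan gives a schedule: $R_t$ is the product of the states listed at position $t$ by the two players.

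We call $T$ and $T'$ the *sides*. Odd coordinates belong to $T$ and even ones to $T'$. Each side must determine its sequence without seeing the other. If $i=0$ or $j=0$, the empty plan works, so let $i,j\ge1$.

*Pivots.* The pivots of $T$ are the elements whose position in increasing order is a multiple of $\kappa^{i-1}$. There are fewer than $\kappa$ of them, and an interval of $T$ without pivots has fewer than $\kappa^{i-1}$ elements. Define the pivots of $T'$ likewise.

The *split* of two pivots of one side is the first coordinate where they differ. To order the pairs of pivots, it suffices to compare each split of $T$ with each split of $T'$. These are never equal, as their parities differ.

*Guesses.* Write splits with $\ell=\lceil\log(d+1)\rceil$ bits, numbered from the most significant. A *guess* specifies the number of pivots of each side and, for each of the at most $\kappa^4$ comparisons, a bit position and a bit value. Side $T$ *accepts* if its number of pivots is right and, in every comparison, its split has the given value at the given position. Side $T'$ accepts under the same conditions with the opposite bit values. There are at most $\Gamma=\kappa^2(2\ell)^{\kappa^4}$ guesses.

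Sort the guesses by the sum of their bit positions. The first guess accepted by both sides names the most significant differing bit in every comparison. Call it the *true* guess for $T,T'$. It determines the order of the pivot pairs. For any two of them, it also determines which side owns the first coordinate where their sums differ. Discard the guesses that are never true.

The plan has one block for each guess, in sorted order. A side lists only $\bot$ in the blocks of guesses that it rejects. Thus no pair occurs before the true block. It suffices to make that block list all of $T\times T'$ correctly, since later blocks can then only repeat pairs.

*Blocks.* Let $z^1<\dots<z^M$ be the sums of the pivot pairs. Add $z^0=(-1,\dots,-1)$ and $z^{M+1}=(h,\dots,h)$. Each side knows its own coordinates of these vectors. Consider consecutive vectors $z<z'$, first differing at coordinate $f$. The side that owns $f$ knows $f$. If $z$ or $z'$ is an added vector, then $f=1$.

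Let $[z,k,c]$ be the set of vectors that agree with $z$ before coordinate $k$ and have entry $c$ at $k$. The vectors strictly between $z$ and $z'$ are partitioned, in increasing order, by

- the sets $[z,k,c]$ for $k=d,\dots,f$ and increasing $c>z_k$, where $c<z'_f$ if $k=f$; followed by
- the sets $[z',k,c]$ for $k=f+1,\dots,d$ and increasing $c<z'_k$.

Reserve $2dh$ slots in this order, one for each kind of set, each $k\in[d]$ and each $c\in\{0,\dots,h-1\}$. Each condition for a slot to belong to the list can be checked by the owner of $f$ or by the owner of $k$. A side that sees a violated condition selects the empty set. Otherwise it selects its elements that match the slot on its own coordinates.

The selections $S\subseteq T$ and $S'\subseteq T'$ are intervals. For a slot in the list, $S\times S'$ consists of the pairs whose sum lies in the slot's set. For other slots it is empty. In either case it contains no pivot pair, so $|S|<\kappa^{i-1}$ or $|S'|<\kappa^{j-1}$.

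Fill the slot with the $(i-1,j)$-plan followed by the $(i,j-1)$-plan, both applied to $S,S'$. A side whose selection is too large for a plan lists only $\bot$ during it. Each of the two plans then lists either no pair or all of $S\times S'$ correctly, and at least one does the latter. After the $2dh$ slots, list the pivot pair of $z'$, if there is one. Doing this for all consecutive $z,z'$ completes the block.

*Length.* We have
$$L(i,j)\le\Gamma\kappa^2\bigl(1+2dh\,(L(i-1,j)+L(i,j-1))\bigr),$$
and hence $L(i,j)\le(5\Gamma\kappa^2dh)^{i+j}$. For large $h$, take $\kappa=\lceil(\log h)^{1/5}\rceil$ and $i=j=\lfloor\log_\kappa h\rfloor+1$. Then $\Gamma=h^{o(1)}$ and $i+j=O(\log h/\log\log h)$. ∎

Proposition 2 and Lemma 3 give the upper bound.

**Theorem 1.** *There is a symbolic solver that takes $h^{O(\log h/\log\log h)}$ steps and names the winner of $v_0$ whenever the priorities and the height of $v_0$ are at most $h$.*

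This solver can run on the fly. Whether $v_0\in Z_t$ depends only on the edges leaving vertices at distance less than $t$ from $v_0$. The incomplete game obtained after $L$ breadth-first rounds therefore gives the same verdict.

If no bound on the height is known, one can try $h=d,2d,4d,\dots$ and report the latest verdict. Let $H$ be the larger of $d$ and the height of $v_0$. The reported verdict is correct from step $H^{O(\log H/\log\log H)}$ onwards, although the solver need not know when that point has been reached.

## 4 The Lower Bound

We first construct states that require long schedules. We then give an adversary against which any solver can make progress only by building a schedule.

### 4.1 Long Schedules

Fix integers $r,D\ge2$, and put
$$K=\lceil2r\log D\rceil,\qquad d_0=2rKD+2.$$
We work with $d_0$ priorities. Let $\pi(g,i,c)$ enumerate the odd numbers $3,5,\dots,d_0-1$ as $(g,i,c)$ runs through $[r]\times[K]\times[D]$ in lexicographic order. Let $e_k$ be the $k$-th unit vector.

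Let $\Omega=[D]^{r\times K}$ be the set of $r\times K$ matrices over $[D]$. The *density* of $A\subseteq\Omega$ is $|A|/|\Omega|$. A tuple $s\in[K]^r$ selects one entry from each row, and we write $\omega[s]=(\omega_{1,s_1},\dots,\omega_{r,s_r})$. For $\omega,\eta\in\Omega$ define
$$a(\omega,s)=-\sum_{g=1}^r e_{\pi(g,s_g,\omega_{g,s_g})},\qquad b(\eta,s)=\sum_{g=1}^r e_{\pi(g,s_g,\eta_{g,s_g})+1}.$$
These are a $\Diamond$-measure and a $\square$-measure, respectively. Put
$$T_\omega=\{a(\omega,s)\mid s\in[K]^r\}\cup\{e_1\},\qquad T'_\eta=\{b(\eta,s)\mid s\in[K]^r\}.$$
Let $P(\omega,\eta,s)$ be the pair of the states $(T_\omega,a(\omega,s))$ and $(T'_\eta,b(\eta,s))$.

**Lemma 4.**

1. *If $A,B\subseteq\Omega$ both have density above $2^{-K}$, then some $\omega\in A$ and $\eta\in B$ agree on an entire column.*
2. *If $\omega$ and $\eta$ agree on a column and $\omega[s]>\eta[s]$, then there is an $s'$ such that $\omega[s']=\eta[s']$ and $P(\omega,\eta,s')$ is below $P(\omega,\eta,s)$.*

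*Proof.* (1) Otherwise, for each $j$, the $j$-th columns occurring in $A$ and in $B$ form disjoint subsets of $[D]^r$. Their relative sizes have product at most $1/4$. So the densities of $A$ and $B$ have product at most $4^{-K}$, a contradiction.

(2) Let $j$ be the common column, and $g$ the first position where $\omega[s]$ and $\eta[s]$ differ. Take $s'=(s_1,\dots,s_{g-1},j,\dots,j)$, so that $\omega[s']=\eta[s']$. The sums of the two pairs agree on all coordinates preceding those used for row $g$. Among the coordinates for row $g$, the first non-zero entry is $+1$ for $s$, because $\eta_{g,s_g}<\omega_{g,s_g}$. For $s'$ it is $-1$, because $\omega_{g,j}=\eta_{g,j}$. Now apply Lemma 2. ∎

**Lemma 5.** *Let $L\ge1$. Suppose that a schedule of length at most $L$ covers $P(\omega,\eta,s)$ for all $\omega\in A$, $\eta\in B$ and $s\in[K]^r$. Then $A$ or $B$ has density at most $3L(K/D)^r$.*

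*Proof.* Suppose both densities are larger. For $v\in[D]^r$, let $A_{t,s,v}$ consist of the $\omega\in A$ such that $\omega[s]=v$ and $(T_\omega,a(\omega,s))$ lies in the first factor of $R_t$. Define $B_{t,s,v}$ likewise. Call $(t,s,v)$ *active* if both sets are non-empty.

We shrink $A$ and $B$, and these subsets with them, for as long as one of the following rules applies.

- If some $A_{t,s,v}$ or $B_{t,s,v}$ is non-empty and has density at most $2^{-K}$, delete its elements from $A$ or $B$, respectively.
- If for some $t,s$ exactly one $v$ is active, delete the elements of $A_{t,s,v}$ from $A$.

The first rule applies at most once to each set. The second applies at most once to each $(t,s)$ and removes density at most $D^{-r}$. Since $2^{-K}\le D^{-2r}$, each of $A$ and $B$ loses density at most
$$LK^r(D^r2^{-K}+D^{-r})\le2L(K/D)^r.$$
Both therefore keep density above $2^{-K}$. By Lemma 4(1), some remaining $\omega$ and $\eta$ agree on a column $j$. The pair $P(\omega,\eta,(j,\dots,j))$ is covered, so some triple is active.

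Take an active triple $(t,s,\cdot)$ with $t$ least. As the second rule does not apply, there are two active values $v>v'$ for this $t,s$. As the first rule does not apply, Lemma 4(1) gives $\omega\in A_{t,s,v}$ and $\eta\in B_{t,s,v'}$ that agree on a column. Then $P(\omega,\eta,s)\in R_t$.

Lemma 4(2) gives a pair $P(\omega,\eta,s')$ below it with $\omega[s']=\eta[s']$. This pair lies in some $R_{t'}$ with $t'<t$. Hence $(t',s',\omega[s'])$ is active, contradicting the choice of $t$. ∎

### 4.2 The Adversary

**Proposition 3.** *Let $q$ be an integer with $1\le q\le(D/K)^{r/2}/(4d_0)$. For every symbolic solver there are games $G_\Diamond$ and $G_\square$, differing only in their edges, such that:*

1. *they give the same answers to the first $q$ steps of the solver;*
2. *player $\alpha$ wins $v_0$ in $G_\alpha$;*
3. *they have $2^{O(rK\log D)}$ vertices and priorities in $[d_0]$, and every vertex has height at most $K^r+2$.*

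*Proof.* Let $\mathcal S$ be the set of all states over the sets $T_\omega$ and $T'_\eta$. Put
$$N=2q|\mathcal S|+1,\qquad L=2d_0q,\qquad\gamma=3L(K/D)^r.$$
The bound on $q$ gives $L\gamma\le3/4$. Let $x_\omega$ be the state over $T_\omega$ with the largest measure of the form $a(\omega,s)$. Let $y_\eta$ be the largest state over $T'_\eta$. In this proof we write the two states of a pair in either order.

*Vertices.* Every vertex other than $v_0$ has a *type* in $\mathcal S$. A vertex whose type is an $\alpha$-state is owned by $\bar\alpha$.

- For $x\in\mathcal S$ and $k\in[d_0]$, the class $C(x,k)$ has $N$ vertices of type $x$ and priority $k$.
- For $\omega\in\Omega$, a further class $C_\omega$ has $N$ *roots*, of type $(T_\omega,e_1)$ and priority 1.
- The vertex $v_0$ is owned by $\Diamond$ and has priority 1. Its successors are all the roots.

The number of vertices is as claimed in (3).

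*The adversary's data.* A vertex is either *fixed*, with a final set of successors, or *free*. Initially only $v_0$ is fixed. Some fixed vertices carry a *label* in $\mathcal S$. The adversary also keeps a schedule $\Sigma$ and, for each $x\in\mathcal S$, a set $\mathrm{Lo}(x)$ of labelled vertices. All of these start empty.

A pair is *open* if some pair below it is not covered by $\Sigma$. An open pair is itself uncovered, by Definition 3. Appending a rectangle without open pairs keeps $\Sigma$ a schedule.

For an $\alpha$-state $x$, let $\mathrm{Hi}(x)$ consist of $\mathrm{Lo}(x)$ and the free vertices of every class $C(y,k)$ such that $y$ is an $\bar\alpha$-state and
$$(x',y)\text{ is uncovered for some }x'\text{ with }x\succ_k x'.$$
No set $\mathrm{Hi}(x)$ will contain a root or $v_0$.

A game is *compatible* if the fixed vertices have their prescribed successors, and the successor set of each free vertex of type $x$ lies between $\mathrm{Lo}(x)$ and $\mathrm{Hi}(x)$. Let $G_{\rm lo}$ and $G_{\rm hi}$ be the two extreme compatible games. All four operations are monotone in $E$. So if a step has the same answer in $G_{\rm lo}$ and $G_{\rm hi}$, it has that answer in every compatible game.

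*Moves.* Besides appending rectangles, the adversary has three moves.

- To *settle* a free vertex of type $x$, fix its successors as $\mathrm{Lo}(x)$ and label it $x$.
- To *spoil* a free vertex of type $x$, fix its successors as $\mathrm{Hi}(x)$. It gets no label.
- A free vertex $z\in C(y,k)$ can be *planted for $x$* if there is an $x'$ with $x\succ_k x'$ such that $(x',y)$ is open. Choose an uncovered pair $(x'',y')$ and a $k'$ with $x'\succ_{k'}x''$ and $y\succ_{k'}y'$, and choose a free $z'\in C(x'',k')$. Fix the successors of $z$ as $\mathrm{Lo}(y)\cup\{z'\}$ and label $z$ with $x'$. Then settle $z'$ and add $z$ to $\mathrm{Lo}(x)$.

Just before planting, we have $z'\in\mathrm{Hi}(y)$ because $(x'',y')$ is uncovered, and $z\in\mathrm{Hi}(x)$ because $(x',y)$ is uncovered. It follows that every move, and every appended rectangle, can only shrink the sets $\mathrm{Hi}(x)$ and the set of compatible games. The game $G_{\rm lo}$ only gains edges.

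Every $w\in\mathrm{Lo}(x)$ has a label $x'$ with $x\succ_{p(w)}x'$. This yields the following invariant.

> **(C)** For each set $T_\omega$ or $T'_\eta$, the vertices labelled by states over that set form a certificate for its player.

Indeed, a settled vertex belongs to the opponent of that player, and all its edges are good. A planted vertex $z$ belongs to that player, and its edge to $z'$ is good.

*Protecting $v_0$.* The adversary keeps sets $\mathcal A,\mathcal B\subseteq\Omega$, both initially $\Omega$, with a second invariant.

> **(R)** The pair $(x_\omega,y_\eta)$ is uncovered for all $\omega\in\mathcal A$ and $\eta\in\mathcal B$. Free roots lie only in classes $C_\omega$ with $\omega\in\mathcal A$.

At most $L$ rectangles will be appended, none containing an open pair. Before appending a rectangle $R$, write $\{(\omega,\eta)\mid(x_\omega,y_\eta)\in R\}$ as $A\times B$. Each $P(\omega,\eta,s)$ equals $(x_\omega,y_\eta)$ or is below it. So Lemma 5, applied to $\Sigma$ followed by $R$, shows that $A$ or $B$ has density at most $\gamma$.

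If $A$ does, spoil all free roots in the classes $C_\omega$ with $\omega\in A$, and then remove $A$ from $\mathcal A$. Otherwise remove $B$ from $\mathcal B$. Only then append $R$. This preserves (R). Since $L\gamma<1$, neither $\mathcal A$ nor $\mathcal B$ becomes empty.

*Answering $\mathsf{post}(X)$ or $\mathsf{post}^*(X,Y)$.* Let $Z$ be $X$ in the first case. In the second case let $Z$ be the closure in $G_{\rm lo}$, recomputed after each move. While $Z$ contains a free vertex of a type not yet treated in this step, spoil that vertex.

Afterwards, for each free vertex in $Z$ of type $x$, the set $\mathrm{Hi}(x)$ is contained in the successors of a fixed vertex in $Z$. So $\mathsf{post}(Z)$ is the same in $G_{\rm lo}$ and $G_{\rm hi}$. In the second case $Z$ is therefore also a fixed point for $G_{\rm hi}$, and by monotonicity it is the least one. The adversary returns the common answer.

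*Answering $\mathsf{pre}(X)$ or $\mathsf{pre}^*(X,Y)$.* Again let $Z$ be $X$ or the current closure in $G_{\rm lo}$. Call $x$ *silent* if $\mathrm{Lo}(x)\cap Z=\emptyset$. While some free vertex of $Z$ can be planted for a silent $x$, plant it. Since $Z$ only grows, this happens at most once for each $x$.

Then, for each player $\alpha$ and each $k\in[d_0]$, form the rectangle whose two factors are

- the $\alpha$-states $x'$ such that $x\succ_k x'$ for some silent $x$, and
- the $\bar\alpha$-states $y$ such that $C(y,k)\cap Z$ contains a free vertex.

An open pair in this rectangle would allow another planting, so there is none. Append these $2d_0$ rectangles, protecting $v_0$ as above.

Now $\mathrm{Hi}(x)\cap Z=\emptyset$ for every silent $x$. Spoiling roots can add only roots and $v_0$ to the closure $Z$, which does not affect this. A free vertex of silent type has no successor in $Z$ in either extreme game, and any other free vertex has one in both. So $\mathsf{pre}(Z)$ is the same in $G_{\rm lo}$ and $G_{\rm hi}$, and the adversary returns the common answer as before.

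Apart from the roots spoiled to protect $v_0$, each step fixes at most $2|\mathcal S|$ vertices. Hence every class $C(x,k)$, and every $C_\omega$ with $\omega\in\mathcal A$, contains a free vertex throughout the $q$ steps. In particular, the vertex $z'$ needed for planting always exists.

*The two games.* After $q$ steps, obtain $G_\Diamond$ by settling all free vertices. Obtain $G_\square$ by first spoiling all free roots and then settling the rest. Both games are compatible, which proves (1).

In $G_\Diamond$, some root is settled with a label $(T_\omega,e_1)$, and $\Diamond$ can move to it. By (C) and Lemma 1, she wins $v_0$ with height at most $K^r+2$.

For $G_\square$, take $\eta$ in the final set $\mathcal B$, and a vertex $w\in C(y_\eta,1)$ that is still free after the $q$ steps. Every root has been spoiled. When a root of $C_\omega$ was spoiled, $(x_\omega,y_\eta)$ was uncovered, by (R). As $(T_\omega,e_1)\succ_1x_\omega$, that root received an edge to $w$. So $\square$ can move from every root to $w$, which ends up with label $y_\eta$. By (C) and two applications of Lemma 1, he wins $v_0$ with height at most $K^r+2$. This proves (2).

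Finally, labelled vertices have height at most $K^r+1$. Consider a spoiled vertex of type $x$. If $\mathrm{Hi}(x)=\mathrm{Lo}(x)$ held when it was spoiled, it can be labelled as if it had been settled. Otherwise it has edges to all vertices of some class $C(y,k)$ that were free at that time, where $y$ is a state of its owner. One of these is settled at the end, and Lemma 1 applies. This proves (3). ∎

**Theorem 2.** *Let $h$ be sufficiently large and $(\log h)^6\le d\le h$. A deterministic symbolic solver that is correct on all games with priorities in $[d]$ in which every vertex has height at most $h$ takes more than*
$$d^{\,\log h/(50\log\log h)}$$
*steps on one of them. This game has $2^{O(\log^4h)}$ vertices.*

*Proof.* Take $r=\lfloor\log h/(3\log\log h)\rfloor$ and $D=\lfloor\sqrt d\rfloor$. For large $h$ we have $K\le\log^2h\le d^{1/3}$, and hence $K^r\le h^{2/3}$. It follows that
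$$4(K^r+2)\le h,\qquad d_0+2\le d,\qquad D/K\ge d^{1/7}.\tag{$*$}$$
Proposition 3 therefore allows every $q\le d^{r/14}/(4d)$. For large $h$, this exceeds any constant multiple of the stated bound. A solver that stops within $q$ steps gives the same verdict on $G_\Diamond$ and $G_\square$, so it is wrong on one of them. ∎

Taking $d=h$ and using Theorem 1 gives the main result.

**Corollary 1.** $Q(h)=h^{\Theta(\log h/\log\log h)}$.

## 5 Partial Solvers

In practice a whole attractor computation may be cheap. We show that the lower bound survives if such computations are counted as single steps.

We recall the routines of [15]. Let the solver choose sets $Y_0,I\subseteq Y\subseteq V$. They describe an incomplete game with vertices $Y$, edges $E\cap(Y_0\times Y)$ and incomplete vertices $I$. With all notions taken in this game, the safe control predecessor is
$$\mathsf{spre}_\alpha(X)=(V_\alpha\cap\mathsf{pre}(X))\cup\bigl(V_{\bar\alpha}\setminus(\mathsf{pre}(Y\setminus X)\cup\mathsf{sinks}\cup I)\bigr).$$
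Let $P_\alpha$ be the set of non-sinks whose priority has the parity of $\alpha$. Let $P^{\ge c}$ and $P^{=c}$ be the sets of vertices of priority at least $c$ and exactly $c$. The routines are:

- the attractor $\mu Z.\,U\cup\mathsf{spre}_\alpha(Z)$;
- the solitaire cycles $\nu Z.\,P_\alpha\cap V_\alpha\cap\mathsf{pre}(Z)$;
- the forced cycles $\nu Z.\,P_\alpha\cap\mathsf{spre}_\alpha(Z)$;
- the monotone attractor $M_\alpha(U,c)=\mu Z.\,P^{\ge c}\cap\mathsf{spre}_\alpha(Z\cup U)$;
- the fatal attractor $\nu Z.\,P^{=c}\cap M_\alpha(Z,c)$.

Taking $I=\emptyset$ gives the ordinary versions. Safe sets are complements of ordinary attractors.

**Theorem 3.** *Theorem 2 remains true if each call to one of these routines, with arbitrary arguments, counts as one step.*

*Proof.* Given a game $G$ with priorities in $[d_0]$, define $\hat G$ as follows. Replace each vertex $v$ by a path $v^0\to v^1\to v^2\to v^3$, with priorities $p(v),\ d_0+1,\ d_0+2,\ d_0+2$. Replace each edge $(v,w)$ by $(v^3,w^0)$, and add self-loops at $v^1$ and $v^2$. Player $\Diamond$ owns $v^1$, player $\square$ owns $v^2$, and the owner of $v$ owns $v^0$ and $v^3$. The designated vertex is $v_0^0$.

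An $\alpha$-certificate $\rho$ extends to $\hat G$. Give $v^i$ the measure $\rho(v)$, followed by $3-i$ in the new coordinate available to $\alpha$ and $0$ in the other. The path edges are good. Since $d_0$ is even, the self-loop owned by $\bar\alpha$ has the parity of $\alpha$, so it is good too. Thus winners are preserved, and heights grow by a factor of at most four.

We claim that every step on $\hat G$ can be simulated by $O(1)$ steps on $G$.

*Images and closures.* An image in $\hat G$, or in an incomplete part of it, needs one image in $G$. For $\mathsf{pre}^*(\hat X,\hat Y)$, let $X$ contain the $v$ for which $v^0$ enters the closure using only the path of $v$. Let $Y$ contain the $v$ whose whole path lies in $\hat Y$. Then $v^0$ is in the closure iff $v\in\mathsf{pre}^*(X,Y)$, and one more predecessor step determines the other vertices. The case of $\mathsf{post}^*$ is symmetric.

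*Attractors and cycles.* In each of the first four routines, the approximants form a monotone sequence. For $M_\alpha$ we track $Z\cup U$. A vertex whose membership changes in a round after the first has a successor, other than itself, whose membership changed in the preceding round.

In an attractor or monotone attractor, the looped vertex owned by $\bar\alpha$ can be added only if it is already present. In the cycle routines, the looped vertex whose priority has the parity of $\bar\alpha$ is absent from the first round onwards. Every path of four vertices without self-loops contains such a vertex. So these iterations stabilise after a constant number of rounds, each of which needs $O(1)$ images.

*Fatal attractors.* Suppose $c\le d_0$ and $Z\subseteq P^{=c}$. Then $Z$ contains only vertices of the form $v^0$. The looped vertex owned by $\bar\alpha$ never enters $M_\alpha(Z,c)$, and so neither do the vertices before it on its path. The fatal attractor is therefore empty.

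Suppose $c>d_0$ and $Z\subseteq P^{=c}$. Then $Z\cup M_\alpha(Z,c)$ contains no $w^0$, so no $v^3$ enters $M_\alpha(Z,c)$. The fatal attractor then does not depend on the edges of $G$. This proves the claim.

A solver that takes $q$ steps on the games $\hat G$ thus yields one that takes $O(q)$ steps on the games $G$. Apply Proposition 3 with the parameters of Theorem 2. The inequalities $(*)$ leave room for the two new priorities and the factor four in the height, and the bound on $q$ absorbs the constant factor. ∎

## 6 Conclusion

Checking a certificate of height $h$ takes $2h$ symbolic steps. Naming the winner deterministically, given only that such a certificate exists and that the priorities are at most $h$, takes $h^{\Theta(\log h/\log\log h)}$ steps. In particular, no deterministic rule for combining exploration, saturation, attractors and the partial solvers of [15] handles all these games with polynomially many calls.

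The lower bound concerns access to the edge relation through set operations. It does not cover solvers that inspect the specification of the game or its decision diagrams. This supports the suggestion in [15] to guide the choice of solver by analysing the specification. It remains open whether randomisation reduces the number of steps.
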